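# A Short Proof of Monotonic Policy Improvement in Entropy-regularized Value-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the policy improvement bound of Zhu and Matsubara (2020, Theorem 4). With the expected policy advantage defined as in that theorem, one identity computes the improvement exactly: it is eight times the claimed bound unless the interpolation coefficient is clipped. We also prove the bound, with the same constant and coefficient, for the on-policy advantage used by the algorithm. Neither argument needs the safe policy iteration bound, an estimate of KL divergence or a comparison of state distributions. Both versions hold for every discount factor $\gamma\ge 1/15$. Some such restriction is necessary, because the original statement fails in a one-state problem at $\gamma=1/20$. We give a corrected form that holds for all $\gamma$.

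## Introduction

Reinforcement learning (RL) algorithms do not always improve their policy when they update it. A classical remedy is to move only part of the way towards the new policy, with a step chosen from a lower bound on the improvement (Kakade and Langford 2002; Pirotta et al. 2013). The sharper bounds of this kind contain maxima over the state space, which are hard to estimate.

Zhu and Matsubara (2020), hereafter ZM, removed these maxima for entropy-regularized value iteration. Their Theorem 4 bounds the improvement in terms of the algorithm's parameters and a single expected advantage. Its proof imports two results. The safe policy iteration (SPI) bound of Pirotta et al. (2013) rests on a perturbation analysis of state distributions. A bound of Kozuno, Uchibe and Doya (2019) controls the Kullback-Leibler (KL) divergence between consecutive policies. Pinsker's inequality connects the two.

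In this paper, we prove the theorem without this chain. ZM average the advantage over the states visited by the interpolated policy. With that choice, the improvement is exactly the step size times the advantage, and the theorem takes two lines. Their algorithm averages over the states visited by the current policy instead. For that version we apply the same identity with the two policies exchanged, and bound the policy change directly from a likelihood ratio.

The exact formula also identifies all instances in which the original inequality is true. The exceptions have a clipped coefficient and a very small discount factor, and we exhibit one.

The next two sections review earlier work and fix notation. We then state the results, give the counterexample and conclude. The appendix contains every proof.

## Related Work

Interpolated updates and the performance difference identity are due to Kakade and Langford (2002). Pirotta et al. (2013) and Schulman et al. (2015) obtained bounds with a penalty quadratic in the policy distance. Our Eq. (7) is a bound of this known type. It comes from the same expansion as the perturbation proof of Schulman et al. (2015, Appendix B), written in terms of action values.

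A second line of work studies regularized value iteration by unrolling it into a weighted sum of past values (Azar, Gómez and Kappen 2012; Kozuno, Uchibe and Doya 2019; Vieillard et al. 2020). The constant $C_K$ and the unrolling behind our Lemma 2 come from the analysis of conservative value iteration (CVI) by Kozuno, Uchibe and Doya. We keep the likelihood ratio and never convert it to a divergence. Lemma 3 follows from a known comparison of total variation with Hilbert's projective metric (Reeb, Kastoryano and Wolf 2011, Proposition 7; Cohen and Fausti 2023), for which we include a direct proof.

The closest work after ZM is cautious policy programming (Zhu, Kitamura and Matsubara 2021). It restates the theorem with the on-policy advantage and still relies on the same two imported results. The coefficient it implements is, before clipping, a quarter of the original one. Our argument covers both coefficients. We do not treat its further variant involving $1-e^{-2C_K}$.

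## Preliminary

### Value-based Reinforcement Learning

Consider a Markov decision process with finite action set $\mathcal A$, transition kernel $\mathcal T$, expected reward $r(s,a)\in[-1,1]$, discount factor $\gamma\in(0,1)$ and starting state $s_0$. The state space may be discrete or continuous. We write $\|\cdot\|$ for the supremum norm, and
$$(\mathcal Tv)(s,a)=\mathbb E[v(s')\mid s,a],\qquad \langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a).$$
The unregularized value functions of a stationary policy $\pi$ satisfy
$$Q_\pi=r+\gamma\mathcal TV_\pi,\qquad V_\pi=\langle\pi,Q_\pi\rangle,\qquad \|Q_\pi\|\le\frac1{1-\gamma}.$$
Its discounted state distribution is $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot\mid s_0,\pi)$, and its return is $J^\pi=(1-\gamma)V_\pi(s_0)$. ZM write the return both with and without the factor $1-\gamma$. A nonnegative lower bound on improvement in our normalization implies the same bound in the other.

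### Lower Bounds on Policy Improvement

We need only one fact about value functions.

**Lemma 1** (Kakade and Langford 2002). *For stationary policies $\mu,\nu$ and $h=\langle\mu-\nu,Q_\nu\rangle$,*
$$J^\mu-J^\nu=\mathbb E_{d^\mu}[h],\qquad \|Q_\mu-Q_\nu\|\le\frac{\gamma\|h\|}{1-\gamma}.$$

## Proposed Method

We first specify the regularized iteration, then bound one policy update, and finally state the main theorem.

### Entropy-regularized RL

Fix $\alpha\in[0,1]$ and $\beta>0$. As in ZM, the policies come from CVI without update errors. Start from $v_0=0$ and the uniform policy $\pi_0$. At each state, let $\pi_{n+1}$ be the maximizer and $v_{n+1}$ the maximum of
$$\Big\langle\pi,\;r+\gamma\mathcal Tv_n-\frac{1-\alpha}{\beta}\log(|\mathcal A|\pi)-\frac\alpha\beta\log\frac{\pi}{\pi_n}\Big\rangle .$$
The factor $|\mathcal A|$ shifts each $v_n$ by a constant and changes no policy. The maximizer is the Boltzmann policy $\pi_{n+1}\propto\pi_n^\alpha\exp(\beta(r+\gamma\mathcal Tv_n))$. In terms of $\ell_n=\log(|\mathcal A|\pi_n)$, the iteration reads
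$$\ell_{n+1}=\alpha\ell_n+\beta(r+\gamma\mathcal Tv_n-v_{n+1}),\qquad \ell_0=0. \tag{1}$$
Thus $\alpha$ is the exponent of the previous policy, as in CVI and in the closed-form update of Zhu, Kitamura and Matsubara (2021). The text of ZM attaches $\alpha$ to the entropy weight. We follow CVI, from which they take the constant
$$C_K=\beta\sum_{j=0}^{K-1}\alpha^j\gamma^{K-j-1}.$$

### Bounding Policy Update by Likelihood Ratios

Fix an iteration $k\ge0$. ZM do not tie $K$ to $k$ explicitly, and the natural choices are $K=k$ and $K=k+1$. We allow any $1\le K\le k+1$ and put
$$c=\frac{C_K}{1-\gamma}.$$

**Lemma 2.** *The policies generated by Eq. (1) satisfy $\pi_{k+1}(\cdot|s)\propto\pi_k(\cdot|s)e^{f(s,\cdot)}$ for a function $f$ with $\|f\|\le C_{k+1}\le c$.*

**Lemma 3.** *Let $p,q$ be positive probability vectors with $q\propto pe^f$ and $\|f\|\le c$. Then $\|q-p\|_1\le c$ and $\|q-p\|_1^2\le 7c/4$.*

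Consequently, the distance $\delta=\sup_s\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1$ satisfies
$$\delta\le c,\qquad \delta^2\le \tfrac74c. \tag{2}$$

### Entropy-regularization Aware Lower Bound

Define the partial update and its improvement by
$$\tilde\pi_{k+1}=\zeta\pi_{k+1}+(1-\zeta)\pi_k,\qquad \Delta J=J^{\tilde\pi_{k+1}}-J^{\pi_k}. \tag{3}$$
The policy advantage is $g=\langle\pi_{k+1}-\pi_k,Q_{\pi_k}\rangle$. Its expectation under a state distribution $d$ is $A=\mathbb E_d[g]$. The coefficient and the lower bound of ZM are
$$\zeta^*=\frac{(1-\gamma)^3A}{2\gamma C_K},\qquad L=\frac{(1-\gamma)^3A^2}{16\gamma C_K}=\frac{\zeta^*A}{8}. \tag{4}$$

Two choices of $d$ matter. Their theorem uses $d=d^{\tilde\pi_{k+1}}$, according to the definition after their Lemma 2 and their section on estimating stationary distributions. In that case $\zeta^*$ depends on $\zeta$, and our result applies to any $\zeta$ satisfying condition [3] below. Their algorithm uses $d=d^{\pi_k}$.

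**Theorem 4.** *Suppose that [1] the policies are generated by Eqs. (1) and (3); [2] $A\ge0$; and [3] $\zeta=\min(1,\zeta^*)$. Then the following hold for every $\gamma\in(0,1)$.*

*(a) If $d=d^{\tilde\pi_{k+1}}$, then $\Delta J=\min(8L,A)$. Hence $\Delta J\ge L$ if and only if $\zeta^*\le8$.*

*(b) If $d=d^{\pi_k}$, then $\Delta J\ge\min(L,\tfrac78A)$. Hence $\Delta J\ge L$ whenever $\zeta^*\le7$.*

*(c) In both cases $\zeta^*\le(1-\gamma)/(2\gamma)$. In particular, for $\gamma\ge1/15$ and either choice of $d$,*
$$\Delta J\ge\frac{(1-\gamma)^3A^2}{16\gamma C_K}.$$

Part (a) proves the inequality of ZM in every instance where it is true. It uses only Lemma 1, so it remains valid for any two policies and any positive value of $C_K$. It therefore does not depend on our conventions for $\alpha$, $K$ or the initialization. Lemmas 2 and 3 are needed only for (b) and (c).

**Remark.** The estimates in the appendix of ZM give the quadratic lower bound $\zeta A(1-2\zeta/\zeta^*)$. For $A>0$, this equals $L$ at $\zeta^*/4$ but is negative at the stated coefficient $\zeta^*$. Our proof of (b) gives $\Delta J\ge L$ for every $\zeta\le1$ in $[\zeta^*/7,\zeta^*]$, an interval that contains both values.

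## A Counterexample

### Setting

Take one state and two actions with rewards $+1$ and $-1$. The two choices of $d$ then coincide. At $k=0$ we have $\pi_1\propto e^{\beta r}$, so $A=\tanh\beta$. Every $\zeta\in[0,1]$ gives $\Delta J=\zeta A\le A$.

### Results

Let $K=1$, $\beta=1/10$ and $\gamma=1/20$. Since $\tanh(0.1)>0.0996$,
$$\zeta^*=100\,(0.95)^3\tanh(0.1)>8.5,\qquad L>1.06A>\frac{A}{1-\gamma}.$$
No coefficient achieves the improvement $L$, under either normalization of the return. The original statement therefore cannot hold for all discount factors.

The same problem shows that $K$ cannot be arbitrarily large relative to $k$. If $\alpha<1$, then $C_K\to0$ and $L\to\infty$ as $K\to\infty$, whatever the value of $\gamma$.

## Discussion and Conclusion

We reduced the bound of ZM, as they define it, to an identity for interpolated policies. Regularization is needed only to limit clipping and to pass to the on-policy advantage. For both purposes, a bound on the ratio of consecutive policies is enough.

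Like the original theorem, our result assumes exact updates and compares $\tilde\pi_{k+1}$ with $\pi_k$. Comparing successive deployed policies $\tilde\pi_{k+1}$ and $\tilde\pi_k$ would need a further argument. We have also not determined the smallest threshold on $\gamma$ above which the original inequality always holds. It lies between $1/20$ and $1/15$.

## Appendix

### Proof of Lemma 1

Let $Pv=\langle\mu,\mathcal Tv\rangle$ be the state transition operator of $\mu$. Since $Q_\mu-Q_\nu=\gamma\mathcal T(V_\mu-V_\nu)$,
$$V_\mu-V_\nu=h+\gamma P(V_\mu-V_\nu)=\sum_{t\ge0}\gamma^tP^th .$$
Evaluating at $s_0$ and multiplying by $1-\gamma$ gives the identity. Applying $\gamma\mathcal T$ and taking norms gives the inequality. ∎

### Proof of Lemma 2

Set $W_{-1}=0$ and $W_n=\alpha W_{n-1}+\beta v_n$ for $n\ge0$. Induction on Eq. (1) gives
$$\ell_n=\beta\sum_{j<n}\alpha^j\,r+\gamma\mathcal TW_{n-1}-W_n .$$
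Let $w_n=W_n-W_{n-1}$, so that $w_0=0$. Subtracting consecutive equations yields
$$\pi_{n+1}=\pi_ne^{f_n-w_{n+1}},\qquad f_n=\beta\alpha^nr+\gamma\mathcal Tw_n .$$
Summing over actions shows that $e^{w_{n+1}}$ is an average of $e^{f_n}$. Therefore
$$\|w_{n+1}\|\le\|f_n\|\le\beta\alpha^n+\gamma\|w_n\|.$$
Since $C_0=0$ and $C_{n+1}=\beta\alpha^n+\gamma C_n$, we obtain $\|f_n\|\le C_{n+1}$.

For $n\ge K$ we have $\beta\alpha^n\le\beta\alpha^{K-1}\le C_K=(1-\gamma)c$, so $C_n\le c$ implies $C_{n+1}\le c$. Starting from $C_K\le c$, this gives $C_{k+1}\le c$. Take $f=f_k$. ∎

### Proof of Lemma 3

Let $E=\{a:q(a)>p(a)\}$, $x=p(E)$ and $y=q(E^c)$. Then $t:=\tfrac12\|q-p\|_1=1-x-y<1$. Summing $q(a)p(b)\le e^{2c}p(a)q(b)$ over $a\in E$ and $b\notin E$ gives $(1-y)(1-x)\le e^{2c}xy$. Hence
$$4t\le(e^{2c}-1)\,4xy\le(e^{2c}-1)(1-t)^2,$$
which rearranges to $(1+t)^2\le e^{2c}(1-t)^2$. It follows that
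$$c\ge\log\frac{1+t}{1-t}\ge2t+\frac{2t^3}{3}.$$
The right side is at least $2t$. By the arithmetic-geometric mean inequality it is also at least $(2t)^2/\sqrt3$, and $\sqrt3<7/4$. ∎

### Proof of Theorem 4

Write $\pi=\pi_k$, $\tilde\pi=\tilde\pi_{k+1}$ and $D=\pi_{k+1}-\pi_k$, so that $\tilde\pi-\pi=\zeta D$.

**Part (a).** Lemma 1 with $(\mu,\nu)=(\tilde\pi,\pi)$ has $h=\zeta g$. Thus
$$\Delta J=\zeta A=\min(\zeta^*A,A)=\min(8L,A).$$
By Eq. (4), this is at least $L$ exactly when $\zeta^*\le8$.

**Part (c).** For either choice of $d$,
$$A\le\|g\|\le\frac{\delta}{1-\gamma},\qquad \zeta^*=\frac{(1-\gamma)^2A}{2\gamma c}. \tag{5}$$
Since $\delta\le c$, we get $\zeta^*\le(1-\gamma)/(2\gamma)$. This is at most $7$ when $\gamma\ge1/15$, so the last claim follows from (a) and (b).

**Part (b).** If $A=0$, then $\zeta=0$ and the claim is immediate. Let $A>0$. Lemma 1 with $(\mu,\nu)=(\tilde\pi,\pi)$ and Eq. (5) give
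$$\|Q_{\tilde\pi}-Q_\pi\|\le\frac{\gamma\zeta\delta}{(1-\gamma)^2}. \tag{6}$$
Now apply Lemma 1 with the policies exchanged, $(\mu,\nu)=(\pi,\tilde\pi)$, and use Eq. (6):
$$\Delta J=\zeta\,\mathbb E_{d^\pi}\langle D,Q_{\tilde\pi}\rangle
=\zeta A+\zeta\,\mathbb E_{d^\pi}\langle D,Q_{\tilde\pi}-Q_\pi\rangle
\ge\zeta A-\frac{\gamma\zeta^2\delta^2}{(1-\gamma)^2}. \tag{7}$$
Put $z=\zeta/\zeta^*$. Substituting $\delta^2\le7c/4$ from Eq. (2) and the expression for $\zeta^*$ in Eq. (5),
$$\Delta J\ge\zeta A\Big(1-\frac{7z}{8}\Big)=Lz(8-7z)=L+L(1-z)(7z-1).$$
If $\zeta^*\le7$, then $z\in[1/7,1]$ and the last expression is at least $L$. If $\zeta^*>7$, then $\zeta=1$ and $z<1/7$, so the first expression is at least $7A/8$. ∎
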